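\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title[]{Finding and Approximating Consensus Bayesian Network Structures: Tight Exponential Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that several experts each draw a Bayesian network structure over the same $n$ binary variables, and that we want the structure with the fewest parameters among those that claim no independence rejected by an expert. Pe\~na proved that finding it is NP-hard, and left open whether fast super-polynomial algorithms exist. Up to polynomial factors, dynamic programming finds it in $2^n$ time and approximates it within a factor $2^{cn}$ in $2^{h(c)n}$ time, where $h(c)=1$ for $c \leq 1/2$ and $h(c)$ is the binary entropy of $c$ otherwise. We prove that none of these exponents can be lowered without an exponential improvement on exhaustive search for satisfiability. In particular, missing the optimum by a factor $2^{n/2}$ is then as expensive as finding it. This holds even if every expert draws a forest with at most two parents per node. We also prove a matching conditional lower bound for exact consensus between only two experts. The reductions start from formulas with clauses of unbounded length, and do not rely on the Exponential Time Hypothesis.
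\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network (BN) is a directed and acyclic graph (DAG). It determines which independences the BN claims and how many parameters have to be elicited or estimated. When different experts supply different DAGs $G^1, \ldots, G^m$ over the same $n$ nodes, a cautious way to merge them is to claim only independences that all the experts accept. \citet{Pena2011} calls a DAG that does so with the fewest parameters a consensus DAG. He proves that finding one is NP-hard, using three DAGs over variables with two, three and nine states, and he then turns to a heuristic that takes a node ordering as input. He leaves open whether there are fast super-polynomial algorithms, whether bounded in-degree helps, and whether the problem stays hard for two DAGs or for other numbers of states.

In this paper, we determine how far one can improve on that heuristic by spending exponential time. All our variables are binary. Let
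\[
h(c)=\begin{cases} 1 & \text{if } 0 \leq c \leq 1/2,\\ -c\log c-(1-c)\log(1-c) & \text{if } 1/2<c<1,\end{cases}
\]
where logarithms are to base two. A simple variant of a standard dynamic program comes within a factor $2^{cn}$ of the fewest parameters in $2^{h(c)n}(nm)^{O(1)}$ time. Our contribution is to match this bound for every $c$. In each row below, an algorithm with any smaller constant in the exponent of the time would decide the satisfiability of the listed formulas on $N$ variables in $O((2-\varepsilon)^N)$ time for some $\varepsilon>0$. A DAG is {\em thin} if it is a forest when directions are ignored and no node has more than two parents.

\begin{center}
\small
\begin{tabular}{lllll}
\hline
& DAGs & Factor & Time & Formulas\\
\hline
Theorem \ref{the:exact} & thin & $2^{o(n)}$ & $2^n$ & CNF, $N^{O(1)}$ clauses\\
Theorem \ref{the:tradeoff} & thin & $2^{cn}$ & $2^{h(c)n}$ & CNF, $N^a$ clauses, $a<2$\\
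& & & & general, $N^a$ leaves, $a<3/2$\\
Theorem \ref{the:two} & two & $n^{O(1)}$ & $2^n$ & CNF, $N2^{O((\log N)^{1/3})}$ clauses\\
\hline
\end{tabular}
\end{center}

Bounds of this kind have usually been derived from the Exponential Time Hypothesis or its strong form \citep{IP2001}. Both concern clauses of constant length, and recent preprints refute them \citep{OpenAI2026,Claude2026,MazorPass2026}. See \citep{MIT2026} for an account. We use neither hypothesis. Our formulas have clauses of any length and superlinearly many of them. For $M$ clauses, the classical upper bound is $2^{N(1-1/O(\log(M/N)))}$ up to polynomial factors \citep{Schuler2005,CIP2006}, and we know of no $O((2-\varepsilon)^N)$ algorithm for any class in the table. We state our theorems as unconditional transfers of exponents, so they remain informative if the true exponent of satisfiability turns out to lie strictly between zero and one.

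Several earlier works are related to ours. \citet{MA1993} began the study of the complexity of combining DAGs. \citet{Chickering2004} prove that finding a fewest-parameter DAG for a probability distribution is NP-hard. Their reduction underlies that of \citet{Pena2011}, and \citet{Bhattacharyya2024} extend their result to a promise problem. None of these works identifies the exponent of the running time. \citet{Puerta2021} and \citet{Torrijos2025} develop heuristics for combining DAGs and evaluate them experimentally. The lower bound closest to ours is due to \citet{Harviainen2025}, who show that the base two is optimal for score-based structure learning under the strong hypothesis mentioned above. There are three main differences. First, their input is a list of local scores that a reduction may choose freely, whereas our costs must arise from separation in DAGs. Second, we do not start from clauses of constant length. Third, we also treat approximation. Finally, \citet{Bentert2025} approximate several node ordering problems within constant factors in $O((2-\varepsilon)^n)$ time, and subexponential algorithms for node ordering problems have lately been announced.\footnote{{\em Subexponential Algorithms for Vertex-Ordering Problems}, arXiv:2612.48266.} By our results, either kind of progress for consensus would carry over to general CNF formulas of polynomial size.

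Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:dp} gives the upper bound. Section \ref{sec:exact} presents our first reduction and applies it to exact algorithms. Section \ref{sec:tradeoff} applies it to approximation. Section \ref{sec:two} presents a second reduction, which needs only two DAGs. Section \ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:preliminaries}

The given DAGs share a set $V$ of $n$ nodes. The {\em family} of a node $v$ in a DAG $G$ consists of $v$ and its parents $Pa_G(v)$. Every node counts as its own descendant. Since the variables are binary, $G$ has $\sum_{v} 2^{|Pa_G(v)|}$ {\em parameters}. An inner node $w$ of a path is a {\em collider} if both of its arcs on the path point to $w$. A path is {\em active} given a set $S$ if every collider has a descendant in $S$ and no other inner node is in $S$. Two sets of nodes are {\em separated} given $S$ if no path between them is active given $S$. The set of separation statements of $G$ is denoted by $I(G)$. It satisfies the graphoid properties, including weak union and intersection \citep{Pearl1988}.

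We call $G$ a {\em common map} of $G^1, \ldots, G^m$ if $I(G) \subseteq \bigcap_i I(G^i)$. A {\em consensus DAG} is a common map with the fewest parameters, and we denote that number by $opt$. A {\em $\rho$-approximated consensus DAG} is a common map with at most $\rho \cdot opt$ parameters. We study the following two problems.

\medskip
{\bf CONSENSUS}
\begin{itemize}
\item INSTANCE: DAGs $G^1, \ldots, G^m$ over $n$ binary variables, and an integer $d$ written in binary.
\item QUESTION: Is $opt \leq d$?
\end{itemize}

{\bf CNF-SAT}
\begin{itemize}
\item INSTANCE: A conjunction of clauses over $N$ Boolean variables.
\item QUESTION: Does some assignment satisfy all the clauses?
\end{itemize}

Let $\alpha$ be a node ordering, and let $Pre_\alpha(v)$ be the set of nodes that precede $v$. The minimal directed independence map $G_\alpha$ of a DAG $G$ takes as the parents of $v$ the smallest $S \subseteq Pre_\alpha(v)$ that separates $v$ from $Pre_\alpha(v) \setminus S$ in $G$. We say that $v$ {\em sees} $u$ in $G$ if $u \rightarrow v$ is in $G_\alpha$. We simply say that $v$ sees $u$ if it does so in some $G^i$.

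Let $G^*_\alpha$ be the union of $G^1_\alpha, \ldots, G^m_\alpha$. By \citep[Theorem 4 and its proof]{Pena2011}, $G^*_\alpha$ is the unique minimal common map consistent with $\alpha$. So every common map consistent with $\alpha$ contains it, and $opt$ is attained by some $G^*_\alpha$. The {\em width} of $\alpha$ is the largest number of nodes that a node sees. The width $w$ of the instance is the smallest width of an ordering. Clearly,
\begin{equation}\label{eq:width}
2^w \leq opt \leq n2^w.
\end{equation}
Hence, if $w_1-w_0>\log(\rho n)$, a $\rho$-approximated consensus DAG tells $w \leq w_0$ from $w \geq w_1$. So does deciding CONSENSUS with $d=n2^{\lfloor w_0 \rfloor}$.

We need two auxiliary lemmas, which are proven in the appendix. The first restates the moral graph criterion of \citet{Lauritzen1990}. Call the family of a node {\em live} at $v$ if that node has a descendant in $Pre_\alpha(v) \cup \{v\}$.

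\begin{lem}\label{lem:sees}
If $u$ precedes $v$ in $\alpha$, then the following are equivalent.
\begin{itemize}
\item[(i)] $v$ sees $u$ in $G$.
\item[(ii)] $G$ has a path between $u$ and $v$ that is active given $Pre_\alpha(v) \setminus \{u\}$.
\item[(iii)] There is a sequence of nodes from $v$ to $u$ whose inner nodes come after $v$ in $\alpha$, and in which every two consecutive nodes share a family of $G$ that is live at $v$.
\end{itemize}
\end{lem}

The second is the clause shortening argument of \citet{Schuler2005}. See also \citep{CIP2006}.

\begin{lem}\label{lem:short}
Let $\mu>0$ be a constant, let $N \log N \leq M \leq N^{O(1)}$, and let $k=\lceil (2/\mu)\log(M/N) \rceil$. Assume that CNF-SAT can be decided in $2^{\mu N'+o(N)}$ time for formulas with $N'$ variables, $N/\log N \leq N' \leq N$, and at most $M$ clauses of length at most $k$. Then it can be decided in $2^{\mu N+o(N)}$ time for all formulas with $N$ variables and at most $M$ clauses.
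\end{lem}

\section{Dynamic Programming Trades Time for Parameters}\label{sec:dp}

The exact case of the next theorem is the dynamic program of \citet{Bellman1962} and \citet{HeldKarp1962}, as used for BNs by \citet{Ott2004}, \citet{KoivistoSood2004} and \citet{Silander2006}. The approximate case stops it early.

\begin{thm}\label{the:dp}
For every constant $0 \leq c<1$, a $2^{cn}$-approximated consensus DAG can be found in $2^{h(c)n}(nm)^{O(1)}$ time.
\end{thm}

\begin{proof}
By Lemma \ref{lem:sees}, the number of nodes that $v$ sees depends only on $v$ and $S=Pre_\alpha(v)$, and it can be computed in polynomial time. Denote it by $\deg(v,S)$. Let $j=\lfloor cn \rfloor$. For all $S$ with $|S| \geq j$, compute
\[
F(V)=0, \qquad F(S)=\min_{v \notin S} \big( 2^{\deg(v,S)}+F(S \cup \{v\}) \big).
\]
There are $O(n2^{h(c)n})$ such sets. Choose $S$ of size $j$ with the smallest $F(S)$. Then $F(S) \leq opt$, because the first $j$ nodes of an optimal ordering are a candidate. Let $\alpha$ list $S$ in any order and then follow the minimizers in the recurrence. The nodes in $S$ contribute at most $2^j-1$ parameters. So $G^*_\alpha$ has at most $2^j-1+opt \leq 2^j opt$ parameters.
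\end{proof}

\section{Finding a Consensus DAG is as Hard as CNF-SAT}\label{sec:exact}

We start by encoding assignments as sets of nodes. The use of subsets of fixed size for this purpose goes back at least to \citep{Cygan2016}. A {\em $k$-system} is a conjunction of {\em constraints}, each a Boolean function of between one and $k$ variables. We assume that each constraint is satisfiable on its own, since otherwise there is nothing to decide. Fix a rational $\gamma \in [1/2,1)$ and a positive integer $b$ such that $\gamma b$ is an integer. Let $\beta=\lfloor \log \binom{b}{\gamma b} \rfloor$.

\begin{itemize}
\item Split the variables into chunks of size $\beta$, and create a {\em block} of $b$ nodes for each chunk. Let $X$ be the union of the blocks. We add unused variables whenever divisibility requires it.
\item Call a set {\em balanced} on a block if it contains exactly $\gamma b$ of its nodes. Map the balanced subsets of each block onto the assignments of its chunk.
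\item The {\em scope} $sc(C)$ of a constraint $C$ is the union of the blocks of its variables. A set $Q \subseteq sc(C)$ is {\em good} for $C$ if it is balanced on these blocks and the assignment that it encodes satisfies $C$.
\item For each block, add a {\em block constraint}. Its scope is the block, and all the balanced subsets of the block are good for it.
\end{itemize}

Every scope consists of at most $k$ blocks. Call $S \subseteq X$ a {\em solution} if $S \cap sc(C)$ is good for every $C$. A solution exists iff the system is satisfiable. The encoding spends $b/\beta$ nodes per variable, and $b/\beta$ tends to $1/h(\gamma)$ as $b$ grows.

A {\em cover} is a list $W_1, \ldots, W_R$ of unions of blocks such that every scope is contained in some $W_r$. Our reduction has a checker node $t_r$ for each $W_r$. If the predecessors of $t_r$ violate a constraint inside $W_r$, then $t_r$ will see nearly all its predecessors in $X$. This costs little when $t_r$ is placed early, so a second mechanism makes a later node pay for an early checker.

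Fix $\eta$ such that $1/\eta \geq 10$ is an integer, and let $q=\eta^{-5}$. Assume that the number of blocks is a multiple of the constant $q\binom{q}{\eta q}$. The nodes are as follows.

\begin{itemize}
\item Split $X$ into {\em groups} $X_1, \ldots, X_q$, each made of the same number of blocks.
\item Give each $x \in X$ a label $lab(x) \subseteq \{1, \ldots, q\}$ of size $\eta q$, using all such subsets equally often. Let $P_i=\{x : i \in lab(x)\}$, so that $|P_i|=\eta|X|$.
\item Add the nodes $o_1, \ldots, o_q$ and the {\em checkers} $t_1, \ldots, t_R$. For each pair $(r,i)$ with $r \leq R$ and $i \leq q$, add its own {\em switches} $s_1, \ldots, s_{kb}$ and {\em relays} $f_1, f'_1, \ldots, f_{kb}, f'_{kb}$.
\end{itemize}

Thus $n=|X|+O(kR)$. We create a separate DAG for every choice described below. The nodes that a DAG does not mention are isolated in it.

\begin{description}
\item[Type 1] For each $(r,i)$, each of its switches $s$ and each $u \in X_i$, the DAG $t_r \leftarrow s \rightarrow u$.
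\item[Type 2] For each $(r,i)$, each of its relays $f$ and each $u \in X_i$, the DAG $t_r \rightarrow f \leftarrow u$.
\item[Type 3] For each $(r,i)$, each constraint $C$ with $sc(C)=\{x_1, \ldots, x_\ell\} \subseteq W_r$, each $Q \subseteq sc(C)$ that is not good for $C$, and each $u \in X_i \setminus sc(C)$, the path
\[
t_r \rightarrow x_1 - f_1 \rightarrow s_1 \leftarrow f'_1 \rightarrow x_2 - \cdots \rightarrow x_\ell - f_\ell \rightarrow s_\ell \leftarrow f'_\ell \rightarrow u
\]
through the switches and relays of $(r,i)$. Here, $x_j - f_j$ stands for $x_j \leftarrow f_j$ if $x_j \in Q$, and for $x_j \rightarrow f_j$ otherwise.
\item[Type 4] For each $(r,i)$, each set $\{p_1, \ldots, p_{b'}\}$ of $b'=(1-\gamma)b+1$ nodes in one block of $X_i$, and each two distinct nodes $u,v \in P_i$ outside this set, the DAG
\[
u \rightarrow p_1 \rightarrow \cdots \rightarrow p_{b'} \rightarrow o_i \leftarrow v, \qquad o_i \rightarrow t_r.
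\]
\end{description}

All these DAGs are thin. Their number, and the time to build them, is $2^{O(k)}$ times a polynomial in $R$ and the size of the system. In Type 3, the colliders are the switches and the nodes in $Q$, and none of them has a child.

\begin{lem}\label{lem:many}
Assume that $|W_r| \leq \theta|X|$ for all $r$. If the system is satisfiable, then $w \leq (\gamma\theta+3\eta)|X|+(n-|X|)$. Otherwise, $w \geq (\gamma-3\eta)|X|-kb$.
\end{lem}

\begin{proof}
We use Lemma \ref{lem:sees}(ii) throughout. Assume first that $S$ is a solution. Order the nodes as follows: $S$, the nodes $o_i$, the switches, the checkers, the relays, and $X \setminus S$. It suffices to show that every node sees at most $(\gamma\theta+3\eta)|X|$ nodes of $X$. Note that $|S \cap W_r| \leq \gamma\theta|X|$ and $|X_i| \leq \eta|X|$. There are four cases.

\begin{description}
\item[Case 1] The node is $o_i$. It is only ever connected to nodes of $X$ that lie in $X_i \cup P_i$, and there are at most $2\eta|X|$ of them.

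\item[Case 2] The node is a switch or relay of $(r,i)$. It is only ever connected to nodes of $X$ that lie in $W_r \cup X_i$, and only those in $S$ precede it.

\item[Case 3] The node is $t_r$. Its paths to $X$ are blocked by the switch in Type 1, by the relay in Type 2, and by $o_i$ in Type 4. In Type 3, the path to $u$ is active only if $S \cap sc(C)=Q$. This is impossible because $Q$ is not good. So the nodes of $X$ that $t_r$ sees are in $S \cap W_r$.

\item[Case 4] The node is some $x \in X_i$. Then either none or all of $V \setminus X$ precedes it. Types 1 and 2 mention a single node of $X$. In Type 3, a path between two nodes of $X$ has a switch as a collider and a relay as a non-collider, so it is blocked in both situations.

In Type 4, assume that $x$ is one of $u$ and $v$. If $x \in S$, the path between $u$ and $v$ is blocked at $o_i$. If $x \notin S$, it is blocked at some $p_j$, because all of $S$ precedes $x$ and a block has only $b'-1$ nodes outside $S$. Hence, whenever $x$ sees a node $y \in X$, at least one of $x$ and $y$ plays the role of some $p_j$ in a DAG of Type 4. This implies that
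\[
y \in X_i \cup P_i \cup \bigcup_{i' \in lab(x)} X_{i'},
\]
and this set has at most $3\eta|X|$ nodes.
\end{description}

Assume now that there is no solution, and let $\alpha$ be any ordering. Let $S_r=X \cap Pre_\alpha(t_r)$. We claim that there are an index $r$ and a constraint $C$ with $sc(C) \subseteq W_r$ such that $Q=S_r \cap sc(C)$ is not good. Otherwise, the block constraints make each $S_r$ balanced on the blocks of $W_r$. The sets $S_r$ are nested, so two of them that are balanced on the same block agree on it. Then $\bigcup_r (S_r \cap W_r)$ agrees with $S_r$ on $W_r$ for all $r$ and is a solution, a contradiction.

Fix such $r$, $C$ and $Q$. Let $u \in S_r \setminus sc(C)$, say $u \in X_i$. If a switch of $(r,i)$ follows $t_r$, then $t_r$ sees $u$ in Type 1. If a relay of $(r,i)$ precedes $t_r$, then $t_r$ sees $u$ in Type 2. If neither happens, then the whole path of Type 3 for $C$, $Q$ and $u$ is active. So $t_r$ sees at least $|S_r|-kb$ nodes, and we are done if $|S_r| \geq (\gamma-2\eta)|X|$.

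It remains to consider $|S_r|<(\gamma-2\eta)|X|$. Let $X'$ be the first $(\gamma-2\eta)|X|$ nodes of $X$ in $\alpha$, and let $X''$ be the next $\eta|X|$. Then $t_r$ precedes all of $X''$. Let $J$ be the set of indices $i$ such that some block of $X_i$ has fewer than $\gamma b$ nodes in $X' \cup X''$. Every other group has at least $\gamma|X|/q$ nodes in $X' \cup X''$. Thus $(1-|J|/q)\gamma \leq \gamma-\eta$, which gives $|J| \geq \eta q$.

Draw $u$ and $v$ independently and uniformly from $X$, and let $\xi=|lab(u) \cap lab(v) \cap J|$. Then $E[\xi]=\eta^2|J| \geq \eta^{-2}$. Two distinct indices both lie in a random label with probability at most $\eta^2$. So the indicators that add up to $\xi$ have non-positive covariances, and $\mathrm{Var}[\xi] \leq E[\xi]$. By Chebyshev's inequality, $\xi=0$ for at most $\eta^2|X|^2$ pairs $(u,v)$. Hence there is a node $v \in X''$ such that $\xi=0$ for at most $\eta|X|$ nodes $u$.

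Take any $u \in X'$ with $\xi>0$, and let $i \in lab(u) \cap lab(v) \cap J$. Some block of $X_i$ has $b'$ nodes outside $X' \cup X''$, and all of them follow $v$. In the corresponding DAG of Type 4, the path between $u$ and $v$ is active, because its only collider $o_i$ has the descendant $t_r \in Pre_\alpha(v)$. So $v$ sees at least $|X'|-\eta|X|=(\gamma-3\eta)|X|$ nodes.
\end{proof}

\begin{thm}\label{the:exact}
Let $\lambda>0$. Assume that, for thin DAGs, CONSENSUS can be decided or a $2^{o(n)}$-approximated consensus DAG can be found in $2^{\lambda n}(nm)^{O(1)}$ time. Then, for all constants $a>1$ and $\varepsilon>0$, CNF-SAT with at most $N^a$ clauses can be decided in $O(2^{(\lambda+\varepsilon)N})$ time.
\end{thm}

\begin{proof}
Let $\gamma=1/2$ and $\mu=\lambda+\varepsilon/2$, and choose $b$ such that $\lambda b/\beta \leq \mu$. By Lemma \ref{lem:short}, it suffices to decide in $2^{\mu N'+o(N)}$ time a formula with $N' \geq N/\log N$ variables and at most $N^a$ clauses of length at most $k=O(\log N)$.

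Choose a constant integer $\tau \geq 1$ such that $\ell=\lceil k/\tau \rceil \leq (\log N)/4$ for large $N$. Split the blocks into $\tau$ equal parts, and split each part into $2\ell$ equal cells. For each part and each choice of $\ell$ of its cells, put into the cover the set obtained by removing these cells from $X$. A scope has at most $\ell$ blocks in some part, so it avoids $\ell$ cells of that part. We therefore have a cover, with $\theta=1-1/(2\tau)$ and $R \leq \tau 4^\ell \leq \tau\sqrt{N}$.

Apply the reduction with $\eta=1/(25\tau)$. It takes polynomial time. We have $|X|=(b/\beta)N'+O(\log N)$ and $n=|X|+o(|X|)$. The two bounds in Lemma \ref{lem:many} differ by
\[
\Big(\frac{1}{4\tau}-6\eta\Big)|X|-o(|X|)=\frac{n}{100\tau}-o(n).
\]
By (\ref{eq:width}), the assumed algorithm decides the formula, and it does so in $2^{\mu N'+o(N)}$ time.
\end{proof}

\section{The Trade-Off is Tight}\label{sec:tradeoff}

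With fewer constraints, each checker can be responsible for a tiny fraction of $X$. The gap in Lemma \ref{lem:many} then approaches $\gamma n$, while each node still encodes almost $h(\gamma)$ variables. This matches Theorem \ref{the:dp}.

\begin{thm}\label{the:tradeoff}
Let $0<c<1$ and $\lambda>0$. Assume that a $2^{cn}$-approximated consensus DAG of thin DAGs can be found in $2^{\lambda n}(nm)^{O(1)}$ time. Then, for every $\varepsilon>0$, satisfiability can be decided in $O(2^{(\lambda/h(c)+\varepsilon)N})$ time for
\begin{itemize}
\item[(i)] CNF formulas with $N$ variables and at most $N^a$ clauses, for any constant $a<2$, and
\item[(ii)] formulas with $N$ variables, arbitrary gates of fan-in two and at most $N^a$ leaves, for any constant $a<3/2$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\mu=\lambda/h(c)+\varepsilon/2$. Since $h$ is continuous, we can choose a rational $\gamma \in [1/2,1)$ with $\gamma>c$, and then $b$, such that $\lambda b/\beta \leq \mu$. Choose $\eta$ such that $\gamma-7\eta>c$.

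We first show how to decide in $2^{\mu N'+o(N')}$ time a $k$-system with $N'$ variables and at most $M$ constraints, provided that
\begin{equation}\label{eq:sub}
M \geq N' \quad \text{and} \quad k^2M=o(N'^2).
\end{equation}
Including the block constraints, there are $O(M)$ constraints. Split them into as few batches as possible of at most $\eta|X|/(kb)$ constraints each. Let $W_r$ be the union of the scopes in the $r$-th batch. This is a cover with $\theta=\eta$ and $R=O(kM/N')$. By (\ref{eq:sub}), $kR=o(N')$. So $n=|X|+o(|X|)=(b/\beta)N'+o(N')$, and the reduction takes $2^{O(k)}N'^{O(1)}=2^{o(N')}$ time. The two bounds in Lemma \ref{lem:many} differ by at least $(\gamma-7\eta)n-o(n)$, which exceeds $cn+\log n$ for large $n$. By (\ref{eq:width}), the assumed algorithm decides the system in the time claimed.

We may assume that $a>1$. For (i), apply Lemma \ref{lem:short} with $M=N^a$. Then $k=O(\log N)$ and $N' \geq N/\log N$, so (\ref{eq:sub}) holds.

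For (ii), let $k=\lceil N^{a-1}\log N \rceil$. While the formula has more than $k$ leaves, take a lowest gate with at least $k/2$ leaves below it. It has fewer than $k$ leaves below it. Replace its subformula by a new variable, and add the constraint that the variable equals the subformula. What remains of the formula at the end is the last constraint. Each step removes at least $k/2-1$ leaves, so there are $O(N/\log N)$ steps. We obtain an equisatisfiable $k$-system with $N'=N+o(N)$ variables and at most $M=N'$ constraints. Condition (\ref{eq:sub}) holds because $a<3/2$.
\end{proof}

Theorem \ref{the:exact} and part (i) only call the assumed algorithm with $m=n^{O(1)}$ DAGs. Part (ii) calls it with $m=2^{o(\sqrt{n})}$.

\section{Two DAGs are Already Hard}\label{sec:two}

The reduction above spends new DAGs on every way of violating a constraint. With two DAGs, the constraints must be stored in the arcs, and there are many more constraints than the $o(N)$ extra nodes that we can afford. So we reuse the same sensor nodes for many constraints, and we force the checkers to read them one after another.

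Encode a $k$-system as in Section \ref{sec:exact} with $\gamma=1/2$. Let each block lie in the scopes of at most $\Delta$ constraints. Let $g \geq b$ and $q \geq 1$ be integers, which need not be constants now. Split $X$ into groups $X_1, \ldots, X_q$, each made of the same number of blocks. Below, $J$ ranges over the nonempty subsets of $\{1, \ldots, q\}$ of size at most $k$, and $X_J=\bigcup_{j \in J}X_j$. Let $J(C)$ be the set of indices of the groups that meet $sc(C)$. A {\em term} is a pair $(C,Q)$ with $Q$ good for $C$. We add the following nodes to $X$.

\begin{itemize}
\item Color the terms so that two terms get different colors whenever their scopes meet a common group. Greedy coloring uses at most $k\Delta 2^{kb}|X|/q$ colors. Create $2g$ {\em sensors} per color, and let $U$ be the set of sensors. The sensors of a term are those of its color.
\item For each $J$, create a {\em connector} $e_{J,j}$ for each $j \in J$, and a {\em checker} $t_J$. List these nodes one $J$ at a time, with the singletons $J$ first, and with $t_J$ right after its connectors. Insert a new {\em spacer} node after every entry. The resulting list $z_1, \ldots, z_L$ is the {\em clock} $Z$. The spacers are the nodes with even index, and $L \leq 2(k+1)q^k$.
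\item Create a set $Y$ of further checkers $y_1, \ldots, y_q$.
\item Let $K=|U|+L+q+k|X|/q$. Create a set $D$ of $K$ padding nodes, and three sets $A_1, A_2, A_3$ of $2K$ nodes each. Let $A=A_1 \cup A_2 \cup A_3$.
\end{itemize}

Thus $n \leq |X|+8K$ and $g<K$. The checker $t_J$ {\em owns} the constraints $C$ with $J(C)=J$, and its {\em range} is $X_J$. The checker $y_j$ owns the block constraints within $X_j$, and its range is $X_j$. A checker also owns the terms of its constraints and their sensors. Its terms have distinct colors.

For a checker $v$, let $X_v$ be its range and $\kappa_v$ its number of constraints. Let $\zeta_v=i-1$ if $v=z_i$, and let $\zeta_v=L$ if $v \in Y$. Define
\[
\pi_v=K-\zeta_v-|U|-|X_v|/2+2g\kappa_v.
\]
Then $\pi_v \geq 0$ by the definition of $K$, and $\pi_v \leq K$ because $2g\kappa_v \leq |U|$.

An arrow between sets stands for all the arcs from the first set to the second. The DAG $G^1$ has the following arcs.
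\begin{itemize}
\item From the sensors of each term $(C,Q)$ to $Q$.
\item $X_j \rightarrow e_{J,j} \leftarrow t_J$ for each $J$ and $j \in J$.
\item $X_j \cup Z \cup A_1 \cup A_3 \rightarrow y_j$ for each $j$.
\item $A_2 \rightarrow z_L$.
\end{itemize}
The DAG $G^2$ has the following arcs.
\begin{itemize}
\item $U \cup D \rightarrow A$ and $A_1 \rightarrow A_2 \rightarrow A_3$.
\item $z_i \rightarrow z_{i'}$ for $i<i'$, $A_1 \cup A_3 \rightarrow z_i$ for odd $i$, and $A_2 \rightarrow z_i$ for even $i$.
\item $y_j \rightarrow X_j$ for each $j$.
\item From the sensors of each term $(C,Q)$ of a block constraint to $sc(C) \setminus Q$.
\item To each checker $v$, from all the sensors that it does not own and from $\pi_v$ nodes of $D$.
\end{itemize}
Both graphs are acyclic. For $G^1$, take the order $U, D, A, X$, the other clock nodes, the connectors, $Y$. For $G^2$, take $U, D, A_1, A_2, A_3, Z, Y, X$.

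\begin{lem}\label{lem:two}
If the system is satisfiable, then $G^1$ and $G^2$ have width $w \leq 5K$. Otherwise, $w \geq 5K+g$.
\end{lem}

\begin{proof}
We use Lemma \ref{lem:sees}(iii) throughout. Call an ordering {\em regular} if $U \cup D \cup A$ precedes $Z$, the clock appears in the order $z_1, \ldots, z_L$, and $Z$ precedes $Y$. The nodes of $X$ may be anywhere. The proof has four steps.

\medskip
{\bf Step 1.} We show that an ordering of width less than $5K+g$ is regular. In such an ordering, no node sees $6K-1$ or more nodes. Let $v$ be the last node of $A$. The families of the nodes of $A$ in $G^2$ are live at $v$. Any two nodes of $A$ that are not both in $A_1 \cup A_3$ share one of these families. Each of the following events would make $v$ see the $6K-1$ other nodes of $A$.
\begin{itemize}
\item A node of $U \cup D$ follows $v$. That node shares a live family of $G^2$ with every node of $A$.
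\item A clock node precedes $v$. Then the family of $z_1$ in $G^2$ is live, and it contains $A_1 \cup A_3$.
\item Some $y_j$ precedes $v$. Then its family in $G^1$ is live, and it contains $A_1 \cup A_3$.
\end{itemize}
So $U \cup D \cup A$ precedes $Z \cup Y$. If $z_{i+1}$ preceded $z_i$, it would see all of $A$ in $G^2$, through its own family and that of $z_i$. If $y_j$ preceded $z_L$, it would see all of $A$ in $G^1$ in the same way.

\medskip
{\bf Step 2.} We count the nodes that a checker $v$ sees in a regular ordering. Let $S_v=X \cap Pre_\alpha(v)$. Call a term $(C,Q)$ owned by $v$ {\em silent} if $v \in Z$ and $Q \subseteq S_v$, or if $v \in Y$ and $Q=S_v \cap sc(C)$. Let $\sigma_v$ be the number of silent terms. We claim that $v$ sees exactly
\begin{equation}\label{eq:count}
5K+\big(|S_v \cap X_v|-|X_v|/2\big)+2g(\kappa_v-\sigma_v)
\end{equation}
nodes. Note first that if $v$ owns $(C,Q)$, then no other term of that color has a scope that meets $X_v$. So the children in $X_v$ of its sensors are exactly $Q$ in $G^1$. If $C$ is a block constraint, they are exactly $sc(C) \setminus Q$ in $G^2$.

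Let $v=t_J$. In $G^2$, the only live family containing $v$ is its own, and its parents precede it. So it sees $A_1 \cup A_3$, the $\zeta_v$ earlier clock nodes, the sensors that it does not own, and $\pi_v$ padding nodes. In $G^1$, the families of its connectors join $v$ to all of $X_J$. The live families that meet $\{v\} \cup (X_J \setminus S_v)$ are those of the nodes in this set, and those of the connectors $e_{J',j}$ with $j \in J$ that precede $v$. For such a connector, $t_{J'}$ equals or precedes $v$. So every member of these families is in that set or precedes $v$. Hence, apart from earlier clock nodes, $v$ sees in $G^1$ exactly $S_v \cap X_J$ and the sensors with a child in $X_J \setminus S_v$.

Let $v=y_j$. In $G^1$, the families that meet $\{v\} \cup (X_j \setminus S_v)$ are those of the nodes in this set and those of connectors $e_{J',j}$. So $v$ sees exactly $A_1 \cup A_3$, $Z$, $S_v \cap X_j$ and the sensors with a child in $X_j \setminus S_v$. In $G^2$, the nodes of $X$ have no children. So the live families containing $v$ are its own and those of the nodes in $S_v \cap X_j$, and their other members precede $v$. They add the sensors that $v$ does not own, $\pi_v$ padding nodes, and the sensors with a child in $S_v \cap X_j$ in $G^2$.

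In both cases, $v$ sees all the sensors except those of its silent terms. The total is $4K+\zeta_v+\pi_v+|S_v \cap X_v|+|U|-2g\sigma_v$, which equals (\ref{eq:count}).

\medskip
{\bf Step 3.} We show that an ordering of width less than $5K+g$ yields a solution. The ordering is regular by Step 1. Let $v=y_j$, and let $\nu$ be the number of blocks of $X_j$ on which $S_v$ is not balanced. Then $\kappa_v-\sigma_v=\nu$, and (\ref{eq:count}) is at least $5K-\nu b/2+2g\nu \geq 5K+g\nu$. So $\nu=0$. Therefore, $S=\bigcup_j (S_{y_j} \cap X_j)$ is balanced on every block.

Every checker $v=t_J$ precedes $Y$, so $S_v \subseteq S$. A silent term $(C,Q)$ of $v$ must then have $Q=S \cap sc(C)$, because the two sets have the same size. In particular, each constraint has at most one silent term. Let $v=t_{\{j\}}$, and let $\nu$ now be the number of blocks of $X_j$ on which $S_v$ differs from $S$. Their block constraints have no silent term. So (\ref{eq:count}) is again at least $5K+g\nu$, and $\nu=0$.

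Since the singletons come first in the clock, $S_v \cap X_J=S \cap X_J$ for every $v=t_J$. Then (\ref{eq:count}) forces $\sigma_v=\kappa_v$. So every constraint $C$ has a silent term at $t_{J(C)}$, which means that $S \cap sc(C)$ is good.

\medskip
{\bf Step 4.} Let $S$ be a solution. We show that the regular ordering $U$, $D$, $A_1$, $A_2$, $A_3$, $S$, $Z$, $Y$, $X \setminus S$ has width at most $5K$. The checkers see exactly $5K$ nodes by (\ref{eq:count}). We go through the remaining nodes.
\begin{itemize}
\item A node of $U \cup D \cup A$ only sees its parents, of which there are at most $4K$.
\item A node of $S \cap X_j$ only sees sensors in $G^1$. In $G^2$, the only later node that it reaches is $y_j$. So it sees a subset of $U \cup D \cup X_j$, of size at most $2K$.
\item A spacer only sees its parents in $G^1$ and $G^2$. They are in $Z \cup A_2$, of size at most $3K$.
\item A connector $e_{J,j}$ only sees its parents in $G^2$, which are in $Z \cup A_1 \cup A_3$. In $G^1$, as in Step 2, the later nodes that it reaches are in $\{t_J\} \cup X_J$, and the live families involved lie within $X_J \cup U \cup Z$. The total is at most $5K$.
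\item A node of $X_j \setminus S$ is only followed by nodes of $X$. No family meets two groups, so it only sees members of families that meet $X_j$. These lie within $X_j \cup U \cup Z \cup Y \cup A_1 \cup A_3$, of size at most $5K$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{the:two}
Let $\lambda>0$. Assume that, for $m=2$, CONSENSUS can be decided or an $n^{O(1)}$-approximated consensus DAG can be found in $2^{\lambda n}n^{O(1)}$ time. Then, for all constants $a>0$ and $\varepsilon>0$, CNF-SAT with at most $M=N2^{a(\log N)^{1/3}}$ clauses can be decided in $O(2^{(\lambda+\varepsilon)N})$ time.
\end{thm}

\begin{proof}
Let $\mu=\lambda+\varepsilon/2$, choose an even $b$ with $\lambda b/\beta \leq \mu$, and write $\Lambda=(\log N)^{1/3}$. By Lemma \ref{lem:short}, it suffices to decide in $2^{\mu N'+o(N)}$ time a formula with $N'$ variables, $N/\log N \leq N' \leq N$, and at most $M$ clauses of length at most $k=O(\Lambda)$. At most $kN^2/M=o(N)$ variables occur in more than $(M/N)^2$ clauses. Try all their assignments, which costs a factor $2^{o(N)}$. Each resulting formula has $\Delta=2^{O(\Lambda)}$.

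Apply the reduction with $g=2^{\lceil \sqrt{\log N} \rceil}$ and $q=g^2$. Then $|X|=(b/\beta)N'+O(q)$, and
\[
|U| \leq 2^{O(\Lambda)}|X|/g=o(N), \qquad L \leq 2^{O((\log N)^{5/6})}=o(N).
\]
So $K=o(N)$ and $n=(b/\beta)N'+o(N)$. The reduction takes polynomial time. The gap $g$ in Lemma \ref{lem:two} grows faster than any multiple of $\log n$. By (\ref{eq:width}), the assumed algorithm decides each formula in $2^{\mu N'+o(N)}$ time.
\end{proof}

Taking $k=3$, $b=2$, $q=1$ and $g=|X|$ in Lemma \ref{lem:two} gives a polynomial reduction from 3-SAT. So, as a by-product, CONSENSUS is NP-hard for two DAGs over binary variables.

\section{Discussion}\label{sec:discussion}

We have shown that $2^{h(c)n}$ is the right running time for approximating a consensus DAG within a factor $2^{cn}$, unless exhaustive search for satisfiability can be improved exponentially. The bound applies to any search over node orderings, such as the meta-heuristics suggested by \citet{Pena2011}, because an ordering can be turned into its common map in polynomial time. Since our lemmas concern width, nothing is special about two states. If all the variables have $r$ states for a fixed $r \geq 2$, the same proofs apply with the factor $r^{cn}$ in place of $2^{cn}$.

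The lower bounds are conditional, and the conditions differ. Theorem \ref{the:exact} needs hard CNF formulas of some polynomial size. Theorem \ref{the:tradeoff} needs them with subquadratically many clauses, or else hard general formulas with fewer than $N^{3/2}$ leaves. Theorem \ref{the:two} needs hard CNF formulas with a nearly linear number of clauses. We do not know whether the whole trade-off follows from the first condition alone, nor what the trade-off is for a fixed number of experts. Our two DAGs have unbounded in-degree, and our thin DAGs are unboundedly many. Whether the base two can be lowered when both quantities are bounded remains open.

\section*{Appendix: Proofs of Lemmas \ref{lem:sees} and \ref{lem:short}}

\begin{proof}[Proof of Lemma \ref{lem:sees}]
Write $S=Pre_\alpha(v)$ and $T=Pa_{G_\alpha}(v)$, so that $T$ separates $v$ from $S \setminus T$. If $u \notin T$, then $S \setminus \{u\}$ separates $v$ from $u$ by weak union. If $u \in T$ and $S \setminus \{u\}$ separated $v$ from $u$, then $T \setminus \{u\}$ would separate $v$ from the rest of $S$ by intersection. This contradicts the minimality of $T$. So (i) and (ii) are equivalent.

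By \citep{Lauritzen1990}, two nodes $u$ and $v$ are not separated given a set $S'$ iff a path that avoids $S'$ joins them in the moral graph of the ancestors of $S' \cup \{u,v\}$. In that graph, two nodes are adjacent iff both belong to the family of one of these ancestors. For $S'=S \setminus \{u\}$, those families are the ones live at $v$, and the inner nodes of the path come after $v$. So (ii) and (iii) are equivalent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:short}]
We may assume that no clause repeats a variable. While some clause has more than $k$ literals, choose $k$ of them and branch. In the left branch, replace the clause by the disjunction of these literals. In the right branch, make them all false and simplify. The formula is satisfiable iff the formula at some leaf is.

A path from the root has at most $M$ left steps, because each of them removes a long clause. So at most $\binom{M+r}{r}$ leaves have $r$ right steps, and each of these has $N'=N-rk$ variables. Every leaf can be decided in $2^{\mu N'+o(N)}$ time, by assumption if $N' \geq N/\log N$ and by exhaustive search otherwise. The total time is at most
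\[
2^{\mu N+o(N)} \sum_{r \geq 0} \binom{M+r}{r} 2^{-\mu kr}=2^{\mu N+o(N)}\,(1-2^{-\mu k})^{-(M+1)}.
\]
Since $2^{-\mu k} \leq (N/M)^2$, the last factor is $2^{O(N^2/M)}=2^{o(N)}$.
\end{proof}

\end{document}
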